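# Extreme deviations by dominated convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frisch and Sornette obtained the far tail of the probability density function (pdf) of a sum of a fixed number of independent variables with common pdf $e^{-f(x)}$. They also showed that this tail comes from terms which are all nearly equal. We give a short, self-contained proof of both statements, prefactor included. It is assumed only that, as $x\to+\infty$, the function $f$ is three times continuously differentiable, with $f\to+\infty$, $f''>0$ and $f'''/(f'')^{3/2}\to0$. The two supplementary conditions of the original proof are not needed, and the pdf is arbitrary away from $+\infty$. A single use of the mean value theorem supplies both the Gaussian limit of the integrand and an integrable majorant.

## 1. Introduction

Let
$$S_n=x_1+\cdots+x_n \tag{1}$$
be a sum of independent random variables with the same pdf $p$. Its pdf is
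$$P_n(x)=\int_{\mathbb R^{n-1}}p(x_1)\cdots p(x_{n-1})\,p(x-x_1-\cdots-x_{n-1})\,dx_1\cdots dx_{n-1}. \tag{2}$$
The central limit theorem and the theory of large deviations describe $P_n$ as $n\to\infty$. *Extreme deviations*, in the terminology of Frisch and Sornette [1], concern *fixed* $n$ and $x\to+\infty$.

When $-\ln p$ is convex, Laplace's method readily suggests the answer. The work lies in discarding the configurations far from $x_1=\cdots=x_n$. Ref. [1] does this with three lemmas and two supplementary hypotheses. The earlier theory of Balkema, Klüppelberg and Resnick [2] does it with a limit theory for exponential families. We show that dominated convergence and a union bound suffice.

Section 2 states the theorem and reduces it to a single limit. Section 3 compares the argument with earlier ones, and Section 4 records the consequence for products. The limit is proved in the Appendix.

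## 2. The far tail of a finite sum

Let $p$ be a pdf on the real line. We make three assumptions, all concerning $x\to+\infty$ only.

- **(i)** For large $x$, $p(x)=e^{-f(x)}$, where $f$ is three times continuously differentiable and $f(x)\to+\infty$.
- **(ii)** $f''(x)>0$ for large $x$.
- **(iii)** $f'''(x)/(f''(x))^{3/2}\to0$.

These are the first three of the five assumptions in the Appendix of Ref. [1]. Away from $+\infty$, the pdf may vanish, be discontinuous or be unbounded. We leave aside the trivial case $n=1$.

**Theorem.** *Assume (i)–(iii), fix $n\ge2$, and put $a=x/n$ and $\sigma=(f''(a))^{-1/2}$. As $x\to+\infty$,*
$$P_n(x)=\bigl(1+o(1)\bigr)\,e^{-nf(x/n)}\,\frac1{\sqrt n}\left(\frac{2\pi}{f''(x/n)}\right)^{\frac{n-1}2}. \tag{3}$$
*Moreover $\sigma=o(x)$, and the law of $\bigl((x_i-a)/\sigma\bigr)_{i\le n}$ given $S_n=x$ converges in total variation to that of $(Z_i-\bar Z)_{i\le n}$. Here the $Z_i$ are independent standard Gaussian variables and $\bar Z$ is their average.*

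Since $Z_i-\bar Z$ is a centered Gaussian variable of variance less than one, it follows that, for every $C>0$,
$$\lim_{x\to+\infty}{\rm Prob}\Bigl[\max_i|x_i-x/n|>C\sigma\ \Big|\ S_n=x\Bigr]\le 2n\,e^{-C^2/2}. \tag{4}$$
Together with $\sigma=o(x)$, this is the *democratic localization* of Ref. [1].

To derive the theorem, we define the tilted and rescaled function
$$q(u)=\frac{p(a+\sigma u)}{p(a)}\,e^{f'(a)\sigma u},\qquad u\in\mathbb R, \tag{5}$$
which depends on $a$. We substitute $x_i=a+\sigma u_i$ in (2). The point $\mathbf u=(u_1,\dots,u_n)$ then runs over the hyperplane $\sum u_i=0$, with measure $d\mathbf u=du_1\cdots du_{n-1}$. Eliminating any other coordinate in place of $u_n$ gives the same measure, the Jacobian being $\pm1$.

On this hyperplane the exponential factors from (5) multiply to one. We therefore have the exact identity
$$P_n(x)=e^{-nf(a)}\,\sigma^{n-1}\int Q\,d\mathbf u,\qquad Q(\mathbf u)=\prod_{i=1}^n q(u_i), \tag{6}$$
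and the conditional pdf of $\mathbf u$ given $S_n=x$ is $Q/\int Q\,d\mathbf u$.

In the Appendix we prove that $\sigma=o(a)$ and that
$$\int|Q-G|\,d\mathbf u\to0,\qquad G(\mathbf u)=\prod_{i=1}^n e^{-u_i^2/2}. \tag{7}$$
This gives the whole theorem. Indeed, $(2\pi)^{-n/2}\int G\,d\mathbf u$ is the pdf of $Z_1+\cdots+Z_n$ at zero, namely $(2\pi n)^{-1/2}$. Hence $\int Q\,d\mathbf u\to(2\pi)^{(n-1)/2}/\sqrt n$, and (6) becomes (3).

Furthermore, the conditional pdf tends in $L^1$ to $G/\int G\,d\mathbf u$, which is the pdf of $(Z_i)$ given $\bar Z=0$. This is also the pdf of $(Z_i-\bar Z)$, because that vector is independent of $\bar Z$.

## 3. Relation with earlier proofs

Frisch and Sornette [1] split the integral into a central box and its complement. Their first two lemmas control $f''$ inside the box. Outside it, they keep only the positive deviations $x_i-a$ and recover the full quadratic form through a third lemma. This requires a growth condition (v) and a condition (iv), which says that $x^2f''(x)/(y^2f''(y))$ is bounded for large $x<y$. Dropping the negative deviations also uses convexity everywhere to the left of $a$.

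The function $t-\ln(1+t)$ used in our Appendix already occurs in their estimate, where it is derived from (iv) on the scale $a$. The simplification comes from noticing that, on the scale $\sigma$, it follows from (iii) alone and controls deviations of both signs. The box, the third lemma and conditions (iv) and (v) then disappear. What we need of the first two lemmas is reproved in a line each.

Removing (iv) does enlarge the class of pdf's. Take $f''(x)=x^{\sin\ln x}$ for large $x$. Then $f''\ge1/x$, so $f'\to\infty$ and $e^{-f}$ is integrable at $+\infty$. Also $|f'''|/(f'')^{3/2}\le(1+\ln x)/\sqrt x$, so (iii) holds. But when $\sin\ln x=1$ and $y=e^\pi x$, the ratio in (iv) equals $e^{-\pi}x^2$.

Formulas of type (3) are older than Ref. [1]. Rootzén [3] treated tails $Kx^\alpha e^{-x^\beta}$ with $\beta>1$. Balkema, Klüppelberg and Resnick [2] treated convex $f$ for which $s=(f'')^{-1/2}$ is *self-neglecting*, meaning that $s(a+us(a))/s(a)\to1$ locally uniformly in $u$ (see also Ref. [4]). They allow non-identical factors and nearly constant prefactors, a generality which we do not claim. Their proof uses conjugate functions, infimal convolution and a central limit theory developed for the associated exponential families.

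Our starting point belongs to this tradition. The tilt in (5) is Esscher's [5], and its Gaussian limit goes back to Feigin and Yashchin [6] and to Ref. [2]. The idea of an exponential bound on the rescaled pdf is also in Ref. [2], and it is classical that $s'\to0$ implies self-neglect. Here, however, $q$ is never normalized, its majorant is explicit, and the convolution is evaluated at just one point. No generating function, conjugate function or limit theorem for convolutions is required.

Asmussen, Hashorva, Laub and Taimre [7] also sought to avoid the machinery of Ref. [2]. They use dominated convergence for two variables, followed by induction on $n$. That argument is for Weibull-like tails, and for the general class of pdf's they refer to Ref. [2]. The proof below covers all of (i)–(iii) and needs no induction.

## 4. Products of random variables

Let $m_1,\dots,m_n$ be independent positive variables with pdf $\rho$, and suppose that the pdf $p(x)=e^x\rho(e^x)$ of $\ln m_i$ satisfies (i)–(iii). The product $m_1\cdots m_n$ has pdf $P_n(\ln X)/X$. By (3), for fixed $n$ and $X\to\infty$, this equals
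$$\bigl(1+o(1)\bigr)\,\bigl[\rho(X^{1/n})\bigr]^n\,\frac1{\sqrt n}\left(\frac{2\pi}{f''(n^{-1}\ln X)}\right)^{\frac{n-1}2}. \tag{8}$$
For instance, let $\rho(m)\propto e^{-cm^\gamma}$ for large $m$, with $c,\gamma>0$. Then $f''(x)=c\gamma^2e^{\gamma x}$ and the assumptions hold. The tail is asymptotically proportional to $X^{-\gamma(n-1)/(2n)}\exp(-cnX^{\gamma/n})$, which is the stretched exponential of Ref. [1] with its prefactor.

## Appendix. Proof of the limit (7)

Put $s=(f'')^{-1/2}$. Assumption (iii) says exactly that $s'\to0$. Since $f'$ is eventually increasing and $f\to+\infty$, the derivative $f'$ is eventually positive. We may thus fix $b$ such that, on $[b,\infty)$, we have $p=e^{-f}$ with $f$ of class $C^3$ and
$$f'>0,\qquad f''>0,\qquad |s'|\le1. \tag{A.1}$$
For $a>b$, set $T=(a-b)/\sigma$, so that $a+\sigma u\ge b$ means $u\ge-T$. As $a\to\infty$,
$$\sigma=s(b)+\int_b^a s'(y)\,dy=o(a),\qquad\text{and hence}\quad T\to\infty. \tag{A.2}$$

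**Lemma.** *Under (i)–(iii), the function $q$ in (5) has the following properties.*

- **(a)** *For each fixed $u$, $q(u)\to e^{-u^2/2}$ as $a\to\infty$.*
- **(b)** *For $a>b$ and $u\ge-T$, $q(u)\le(1+|u|)e^{-|u|}\le1$.*
- **(c)** *$\delta\equiv\int_{-\infty}^{-T}q(u)\,du\to0$ as $a\to\infty$.*

For $u\ge-T$ we have $q=e^{-\phi}$, where $\phi(u)=f(a+\sigma u)-f(a)-f'(a)\sigma u$. Thus $\phi(0)=\phi'(0)=0$. By the mean value theorem, $s(a+\sigma u)=\sigma\,(1+us'(\xi))$ for some $\xi$ between $a$ and $a+\sigma u$. Therefore
$$\phi''(u)=\frac{\sigma^2}{s(a+\sigma u)^2}=\frac1{\bigl(1+us'(\xi)\bigr)^2}. \tag{A.3}$$

On any bounded interval of $u$, (A.2) shows that $\xi\to\infty$ uniformly, so $\phi''\to1$ uniformly. Integrating twice from $0$ gives (a).

For all $u\ge-T$, the bound $|s'|\le1$ gives $\phi''(u)\ge(1+|u|)^{-2}$. Integrating twice from $0$ gives $\phi(u)\ge|u|-\ln(1+|u|)$, which is (b).

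For $u\le-T$, the definition (5) and $f'(a)>0$ give $q(u)\le q(-T)\,p(a+\sigma u)/p(b)$. We integrate, using $\int p=1$, then (b) and $1/\sigma=T/(a-b)$:
$$\delta\le\frac{q(-T)}{\sigma\,p(b)}\le\frac{T(1+T)e^{-T}}{(a-b)\,p(b)}\to0. \tag{A.4}$$
This is (c). QED.

We now prove (7). Let $A$ be the part of the hyperplane where all $u_i\ge-T$. By (a) and (A.2), $Q\,\mathbf 1_A\to G$ pointwise. By (b), bounding the last factor $q(u_n)$ by one,
$$Q\,\mathbf 1_A\le\prod_{i=1}^{n-1}(1+|u_i|)e^{-|u_i|}. \tag{A.5}$$
The right-hand side is integrable and independent of $a$. Dominated convergence gives $\int|Q\,\mathbf 1_A-G|\,d\mathbf u\to0$.

Outside $A$, some $u_i$ is less than $-T$. As the coordinates sum to zero, some other $u_j$ is positive, and then $q(u_j)\le1$ by (b). For each of the $n(n-1)$ pairs $(i,j)$, we drop this factor and integrate over the coordinates other than $u_j$. Since (b) gives $\int_{\mathbb R}q\le4+\delta$, we obtain
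$$\int_{A^c}Q\,d\mathbf u\le n(n-1)\,\delta\,(4+\delta)^{n-2}, \tag{A.6}$$
which tends to zero by (c). This proves (7), and with it the theorem. QED.

We end with two remarks, neither of which is needed for the theorem.

First, Ref. [1] deduces the logarithmic form $\ln P_n(x)\sim-nf(x/n)$ under the proviso that $(\ln f'')/f\to0$. This proviso follows from (i)–(iii). Integrating $\phi''\ge(1+|u|)^{-2}$ over $[-T,0]$ gives
$$s(a)f'(a)\ge\sigma\bigl(f'(a)-f'(b)\bigr)=-\phi'(-T)\ge\frac T{1+T}.$$
Hence $(\ln f'')'/f'=-2s'/(sf')\to0$, and l'Hôpital's rule applies because $f\to\infty$.

Second, the brevity of the proof does not depend on the third derivative. Suppose that $f$ in (i) is only $C^2$, and replace (iii) by the condition that $s$ is self-neglecting, as in Ref. [2], with $s(a)=o(a)$. Then (a) follows from the first equality in (A.3). In particular $\phi(\pm1)\ge1/3$ for large $a$, and convexity gives $q(u)\le\min\bigl(1,e^{(1-|u|)/3}\bigr)$ for $u\ge-T$. This majorant serves in place of (b) in (A.4)–(A.6), with $4$ replaced by $8$, so the theorem holds in this case too.
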